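# Sharp thresholds for the radius in the domain complementary approximate KKT condition and algorithmic consequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Domain Complementary Approximate Karush-Kuhn-Tucker (DCAKKT) condition couples a radius $\epsilon_k$ to the multipliers through $\epsilon_k\|\mu^k\|\to0$. We ask what is gained or lost by requiring $\epsilon_k\|\mu^k\|^s\to0$ instead. For constraints with locally Lipschitz gradients, the resulting scale of conditions has two sharp thresholds besides $s=1$. It is strict up to $s=2$, even for polynomial problems, and from $s=2$ on it coincides with the strong AKKT condition. It characterizes the minimizers of convex problems, without constraint qualifications, exactly when $s\ge1/2$. For $\alpha$-Hölder gradients, the thresholds are $1+1/\alpha$ and $1/(1+\alpha)$. As a consequence, a Huber-type penalty method with prescribed penalty parameters $\rho_k\to\infty$ and smoothing parameters $\sigma_k\to0$ has only optimal limit points, on all feasible smooth convex problems with locally Lipschitz constraint gradients, if and only if $\rho_k\sigma_k^2\to0$. The classical requirement is $\rho_k\sigma_k\to0$.

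**Keywords:** Sequential optimality conditions, smoothed penalty method, convex programming, quasinormality.

**AMS Classification:** 90C46, 90C30, 90C25

# 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le0,\quad h(x)=0,\tag{1}$$

with $f$, $c=(c_1,\dots,c_p)$ and $h=(h_1,\dots,h_q)$ of class $C^1$.

Sequential optimality conditions for (1) differ in which constraints may carry a multiplier at an approximate solution $x^k$. The Approximate KKT (AKKT) condition [2] admits every constraint that is active at the limit. The strong AKKT (SAKKT) condition of Haeser and Schuverdt [10] admits only those that are active or violated at $x^k$ itself.

Prado, Santos and Simões [15], building on [11], proposed an intermediate rule. Their DCAKKT condition admits the constraints that are active or violated somewhere in a ball of radius $\epsilon_k$ around $x^k$, provided that $\epsilon_k$ times the norm of the multipliers tends to zero. They proved that it holds at feasible limit points of the safeguarded augmented Lagrangian method and implies the strong Approximate Gradient Projection (SAGP) condition [13]. They also showed that it is independent of the Positive AKKT (PAKKT) condition [1].

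This leads to the question of *how small the radius has to be, relative to the multipliers, for a given conclusion to hold*. Let DCAKKT($s$) be the condition in which the norm of the multipliers is raised to the power $s$, and let $\alpha\in(0,1]$. We obtain the following answer.

| Class of problems | Conclusion | DCAKKT($s$) implies it throughout the class if and only if |
|---|---|---|
| Convex, with locally $\alpha$-Hölder constraint gradients | global optimality | $s\ge 1/(1+\alpha)$ |
| All problems (1) | SAGP | $s\ge1$ |
| Locally $\alpha$-Hölder constraint gradients | SAKKT | $s\ge1+1/\alpha$ |

The implication in the middle row is [15, Theorem 4.1]. The other two rows are our main contribution. The last one says that a radius of order $o(\|\mu^k\|^{-2})$ is as good as radius zero when the gradients are Lipschitz. The same threshold decides whether PAKKT holds, and whether KKT follows under quasinormality. We also show that the critical exponents of polynomial problems are exactly the rational numbers in $(0,2]$.

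To our knowledge, this scale has not been studied before. The known sufficiency theorems for convex problems, for SAGP [13], complementary AKKT [4] and SAKKT [10], assume control of the products $\mu_i^kc_i(x^k)$ or of their sum. Our hypothesis allows individual products to tend to $-\infty$. The strongest condition for the augmented Lagrangian method [3] is defined through the iterates of that method, whereas our results apply to sequences of any origin.

The three thresholds also govern the smoothed $\ell_1$ penalty method. Its usual analysis compares penalty values and bounds the objective gap by a multiple of $\rho_k\sigma_k$; see [5], [12, Proposition 1] and [14, Section 3]. A recent nonconvex analysis is given in [7]. For Huber-type smoothing with prescribed parameters, we find a necessary and sufficient condition on $(\rho_k,\sigma_k)$ for each conclusion in the table.

Section 2 defines the scale. Sections 3 and 4 treat the upper and the lower threshold, respectively. Section 5 deals with the penalty method, and Section 6 concludes.

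**Notation**

- $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and the $\ell_1$ norms;
- $\mathcal B[x,\epsilon]$ is the closed Euclidean ball;
- $v_+$ is the componentwise positive part of $v$, and $\operatorname{supp}v=\{i:v_i\neq0\}$;
- $J(x)$ is the Jacobian of $c$ at $x$;
- $\mathcal L=f+\mu^Tc+\lambda^Th$ is the Lagrangian;
- $\alpha\in(0,1]$ is a Hölder exponent, and $a:=1+\alpha$.

# 2 A scale of sequential optimality conditions

**Definition 2.1** (weak DCAKKT [15]). *A* weak DCAKKT sequence *for a feasible point $x^*$ consists of $x^k\to x^*$, $\mu^k\in\mathbb R^p_+$, $\lambda^k\in\mathbb R^q$ and positive $\epsilon_k\to0$ such that*

$$\nabla_x\mathcal L(x^k,\mu^k,\lambda^k)\to0,\tag{2}$$

$$\begin{aligned}\mu_i^k>0\ &\Rightarrow\ c_i(y)\ge0\ \text{ for some }y\in\mathcal B[x^k,\epsilon_k],\\ \lambda_j^kh_j(x^k)<0\ &\Rightarrow\ h_j(y)=0\ \text{ for some }y\in\mathcal B[x^k,\epsilon_k].\end{aligned}\tag{3}$$

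**Definition 2.2** (DCAKKT($s$) and SAKKT). *For $s\ge0$, a feasible point $x^*$ satisfies* DCAKKT($s$) *if it has a weak DCAKKT sequence with*

$$\epsilon_k\max\{1,\|(\mu^k,\lambda^k)\|_1\}^s\to0 .$$

*It satisfies* SAKKT *if (2) and (3) hold with $\epsilon_k=0$, for some $x^k\to x^*$, $\mu^k\ge0$ and $\lambda^k$.*

DCAKKT(1) is the condition of [15]. DCAKKT(0) is AKKT, as one sees by taking $\epsilon_k=\|x^k-x^*\|+1/k$. The conditions become stronger as $s$ grows, and SAKKT implies all of them. Local minimizers satisfy SAKKT, with the quadratic penalty multipliers $\mu^k=\rho_kc(x^k)_+$ and $\lambda^k=\rho_kh(x^k)$; see [10] and the proof of [15, Theorem 2.1]. Thus every DCAKKT($s$) is a necessary optimality condition.

**Remark 2.1.** These conditions are unchanged if $h=0$ is replaced by $h\le0$ and $-h\le0$. In one direction, use the multipliers $\lambda_+$ and $(-\lambda)_+$. In the other, let $\lambda$ be the difference of the two multipliers. If, say, $\lambda_j>0>h_j(x^k)$, then $h_j\le0$ has a positive multiplier. So $h_j$ is nonnegative somewhere in the ball, and by continuity it vanishes somewhere in the ball. Neither conversion increases the $\ell_1$ norm.

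**From now on, equalities are split in this way**, and we write $\mathcal L(x,\mu)$. A problem is *convex* if $f$ and all $c_i$ are convex.

We use three further notions at a feasible point $x^*$.

- *SAGP*, in the form of [15, Definition 4.1], asks for $x^k\to x^*$ and $\mu^k\ge0$ satisfying (2) and $\liminf_k\mu_i^kc_i(x^k)\ge0$ for all $i$.
- *PAKKT* [1] is AKKT with the extra requirement that $c_i(x^k)>0$ whenever $\mu_i^k/\max\{1,\|\mu^k\|_\infty\}$ has a positive limit.
- *Quasinormality* means that there are no $\nu\in\mathbb R^p_+\setminus\{0\}$ and $y^k\to x^*$ with $J(x^*)^T\nu=0$ and $c_i(y^k)>0$ for all $k$ and all $i\in\operatorname{supp}\nu$.

Our positive results need only the following consequence of (3).

**Definition 2.3.** *An* AKKT sequence with tolerances $\sigma_k$ *for a feasible point $x^*$ consists of $x^k\to x^*$, $\mu^k\ge0$ and positive $\sigma_k\to0$ satisfying (2) and*

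$$\mu_i^k>0\ \Rightarrow\ c_i(x^k)\ge-\sigma_k.\tag{4}$$

If $G>0$ bounds the norms $\|\nabla c_i\|$ near $x^*$, a weak DCAKKT sequence satisfies (4) with $\sigma_k=G\epsilon_k$ for large $k$.

# 3 Small radii yield the strong AKKT condition

We need to move $x^k$ so that all constraints carrying a multiplier become violated at once. This may be impossible for the given multipliers, so we replace them as well. A nonnegative lasso problem [16] provides both the new multipliers and the displacement. The idea that multipliers of small norm come with a direction of constraint violation appears, for exact KKT points, in Bertsekas and Ozdaglar [6].

**Lemma 3.1.** *Let $L,\sigma>0$ and $M\ge1$ satisfy $\kappa:=LM^{1+\alpha}\sigma^\alpha\le1$, and put $R:=\sigma M/\sqrt\kappa$. Suppose that each $\nabla c_i$ is $\alpha$-Hölder with constant $L$ on $\mathcal B[x,R]$. Let $\mu\ge0$ satisfy $\|\mu\|_1\le M$ and $c_i(x)\ge-\sigma$ for $i\in\operatorname{supp}\mu$. Then there are $y\in\mathcal B[x,R]$ and $\nu\ge0$ such that*

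$$c_i(y)>0\ \text{ for all } i\in\operatorname{supp}\nu,\qquad\|J(y)^T\nu-J(x)^T\mu\|\le3\sqrt\kappa .$$

*Proof.* Since $\kappa\le1$ and $\alpha\le1$,

$$LMR^\alpha=\kappa^{1-\alpha/2}\le\sqrt\kappa,\qquad\text{and hence}\qquad LR^{1+\alpha}\le\frac{R\sqrt\kappa}{M}=\sigma.\tag{5}$$

Put $\tau:=4\kappa/M$, and let $\nu$ solve the coercive convex quadratic program

$$\min\Big\{\tfrac12\|J(x)^T(\mu-\nu)\|^2+\tau\textstyle\sum_i\nu_i\ :\ \nu\ge0,\ \operatorname{supp}\nu\subset\operatorname{supp}\mu\Big\}.$$

Let $r:=J(x)^T(\mu-\nu)$. The optimality conditions say that $\nabla c_i(x)^Tr\le\tau$ for $i\in\operatorname{supp}\mu$, with equality for $i\in\operatorname{supp}\nu$. Therefore

$$\|r\|^2=\sum_i(\mu_i-\nu_i)\nabla c_i(x)^Tr\le\tau\big(\|\mu\|_1-\|\nu\|_1\big).$$

It follows that $\|\nu\|_1\le M$ and $\|r\|\le2\sqrt\kappa$.

Set $y:=x+(2\sigma/\tau)r$, so that $\|y-x\|\le R$. For $i\in\operatorname{supp}\nu$ we have $\nabla c_i(x)^T(y-x)=2\sigma$. Taylor's formula and (5) give

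$$c_i(y)\ge-\sigma+2\sigma-\frac{LR^{1+\alpha}}{1+\alpha}>0.$$

Finally, by (5) again,

$$\|J(y)^T\nu-J(x)^T\mu\|\le\|(J(y)-J(x))^T\nu\|+\|r\|\le LMR^\alpha+2\sqrt\kappa\le3\sqrt\kappa.\qquad\square$$

**Theorem 3.1.** *Let the constraint gradients be $\alpha$-Hölder near a feasible point $x^*$. The following statements are equivalent:*

*(i) $x^*$ satisfies SAKKT;*

*(ii) $x^*$ satisfies DCAKKT($s$) for some $s\ge1+1/\alpha$;*

*(iii) $x^*$ has an AKKT sequence with tolerances $\sigma_k$ such that $\sigma_k\|\mu^k\|_1^{1+1/\alpha}\to0$;*

*(iv) there are $y^k\to x^*$ and $\nu^k\ge0$ with $\nabla_x\mathcal L(y^k,\nu^k)\to0$ and $c_i(y^k)>0$ for all $i\in\operatorname{supp}\nu^k$.*

*They imply PAKKT. If $x^*$ is quasinormal, they imply KKT.*

*Proof.* The implications (iv)⇒(i)⇒(ii)⇒(iii) follow from Section 2.

Assume (iii), let $L>0$ be a Hölder constant near $x^*$, and put $M_k:=\max\{1,\|\mu^k\|_1\}$. Then $\kappa_k=L(\sigma_kM_k^{1+1/\alpha})^\alpha\to0$. By (5), the corresponding radii $R_k$ tend to zero. Thus Lemma 3.1 applies for large $k$, and the continuity of $\nabla f$ gives (iv).

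Statement (iv) contains the requirements of PAKKT. If $\{\nu^k\}$ is unbounded, a limit point of $\nu^k/\|\nu^k\|_1$ along a subsequence with $\|\nu^k\|_1\to\infty$ violates quasinormality. If it is bounded, any of its limit points is a KKT multiplier. □

For $\alpha=1$, the next example uses the constraints of [15, Example 3.2].

**Example 3.1** (the exponent $1+1/\alpha$ is sharp). Consider

$$\min\ x_1\quad\text{s.t.}\quad-\frac{|x_1|^a}{a}+x_2\le0,\qquad-\frac{|x_1|^a}{a}-x_2\le0 .$$

The constraint gradients are $\alpha$-Hölder, and the origin is not a KKT point. It is quasinormal, because $J(0)^T\nu=0$ forces $\nu_1=\nu_2$, while $c_1+c_2\le0$ everywhere. Hence SAKKT fails, by Theorem 3.1. PAKKT fails too, since it implies KKT under quasinormality [1].

For $t\downarrow0$, take $x=(t,0)$, $\mu_1=\mu_2=t^{-\alpha}/2$ and $\epsilon=t^a$. Then $\nabla_x\mathcal L=0$, condition (3) holds with $y=(t,\pm\epsilon)$, and $\epsilon\|\mu\|_1^{1+1/\alpha}=1$. So DCAKKT($s$) holds for every $s<1+1/\alpha$, and boundedness of the product in (iii) would not suffice. Since $\alpha$ is arbitrary, no single exponent works for all $C^1$ problems.

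We now show that, below $s=2$, the scale is strict already for polynomial problems.

**Theorem 3.2.** *(a) Let $f$ and $c$ be polynomial, and let $x^*$ satisfy AKKT but not SAKKT. Then there is a rational number $s^*\in(0,2]$ such that DCAKKT($s$) holds at $x^*$ exactly for $0\le s<s^*$.*

*(b) Every rational number in $(0,2]$ occurs as $s^*$ for a polynomial problem with four variables and three constraints.*

*Proof.* (a) For $\delta>0$ and $M\ge1$, consider the triples $(x,\mu,\epsilon)$ that satisfy (3) and

$$\|x-x^*\|\le\delta,\quad\|\nabla_x\mathcal L(x,\mu)\|\le\delta,\quad\mu\ge0,\quad\|\mu\|_1\le M,\quad0\le\epsilon\le1.$$

They form a compact set. Let $E(\delta,M)$ be the least $\epsilon$ on this set, or $1$ if the set is empty. The function $E$ is nonincreasing in each argument. It is semialgebraic by the Tarski-Seidenberg theorem; see [8] for this and the other standard facts used here. By Definition 2.2,

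$$\text{DCAKKT}(s)\text{ holds at }x^*\iff\inf_{M\ge1}M^sE(\delta,M)=0\ \text{ for all small }\delta>0.\tag{6}$$

Since SAKKT fails, there is $\delta_0>0$ such that $E(\delta,M)>0$ for all $\delta\le\delta_0$ and all $M$. For each such $\delta$, the Puiseux expansion at infinity gives

$$E(\delta,M)\sim C(\delta)M^{-e(\delta)}\quad(M\to\infty),\qquad C(\delta)>0,\quad e(\delta)\in\mathbb Q .$$

There is a nonzero polynomial $Q$ with $Q(\delta,M,E(\delta,M))\equiv0$. After decreasing $\delta_0$, the polynomial $Q(\delta,\cdot,\cdot)$ is nonzero for every $\delta\in(0,\delta_0]$. Two of its monomials, $M^iE^j$ and $M^{i'}E^{j'}$, must then have the same order of growth. Hence $e(\delta)=(i-i')/(j-j')$, and $e$ takes finitely many values. Being monotone, it equals a rational constant $s^*$ for all small $\delta$.

For $\delta\le\delta_0$, the function $E(\delta,\cdot)$ is bounded away from zero on bounded intervals. So the right-hand side of (6) holds exactly when $s<s^*$. AKKT gives $s^*>0$, and Theorem 3.1 with $\alpha=1$ gives $s^*\le2$.

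(b) Write the given number as $2m/\ell$ with integers $2\le m\le\ell$. Take $x^*=0$ and

$$f=x_1-x_3,\qquad c_{1,2}=-\tfrac12\big(x_1^2+x_4^{2m}\big)\pm x_2,\qquad c_3=x_3x_4^\ell .$$

For $t\downarrow0$, let $x=(t^m,0,0,t)$, $\mu=(t^{-m}/2,\,t^{-m}/2,\,t^{-\ell})$ and $\epsilon=t^{2m}$. Then $\nabla_x\mathcal L=(0,0,0,-mt^{m-1})\to0$. Condition (3) holds because $c_3(x)=0$, and moving $x_2$ to $\epsilon$ or $-\epsilon$ makes $c_1$ or $c_2$ vanish. Since $\|\mu\|_1\le2t^{-\ell}$, DCAKKT($s$) holds for $s<2m/\ell$.

Conversely, along any weak DCAKKT sequence, the first three components of (2) give

$$(\mu_1^k+\mu_2^k)x_1^k\to1,\qquad\mu_1^k-\mu_2^k\to0,\qquad\mu_3^k(x_4^k)^\ell\to1 .$$

Thus $\mu_1^k$ and $\mu_2^k$ are both positive for large $k$. By (4),

$$(x_4^k)^{2m}\le-c_1(x^k)-c_2(x^k)\le2G\epsilon_k.$$

Therefore $\liminf_k\epsilon_k(\mu_3^k)^{2m/\ell}\ge1/(2G)$, and DCAKKT($2m/\ell$) fails. □

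# 4 Large radii suffice for convex problems

As in [4, 10], optimality follows from a lower bound on $(\mu^k)^Tc(x^k)$. Condition (4) alone gives the bound $-\sigma_k\|\mu^k\|_1$. To gain a factor $\sigma_k^\alpha$, we split off a combination of the constraints that is nonnegative everywhere, much as in a step of facial reduction [9].

**Theorem 4.1.** *Let the $c_i$ be convex, with gradients that are $\alpha$-Hölder near a feasible point $x^*$. There is $C>0$, depending only on $c$, $\alpha$ and $x^*$, such that every AKKT sequence with tolerances $\sigma_k$ for $x^*$ satisfies*

$$\nabla f(x^*)^T(x^*-z)\le C\liminf_{k\to\infty}\sigma_k^{1+\alpha}\|\mu^k\|_1\quad\text{for all feasible }z.\tag{7}$$

*In particular, if $f$ is also convex and $s\ge1/(1+\alpha)$, then $x^*$ is a global minimizer if and only if it satisfies DCAKKT($s$).*

*Proof.* Let $A$ be the set of indices active at $x^*$. Call $I\subset A$ *positively independent* if no nonzero $w\ge0$ with $\operatorname{supp}w\subset I$ satisfies $J(x^*)^Tw=0$. For each such $I$, Gordan's theorem provides $d_I$ with $\nabla c_i(x^*)^Td_I\ge2$ for all $i\in I$. We take $d_\emptyset=0$. Let $D>0$ bound the norms of these finitely many vectors, and let $L>0$ be a Hölder constant on a neighborhood $U$ of $x^*$.

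For large $k$, we have $\operatorname{supp}\mu^k\subset A$ and $\mathcal B[x^k,D\sigma_k]\subset U$. Also, $\nabla c_i(x^k)^Td_I\ge1$ for every positively independent $I$ and every $i\in I$. Fix such a $k$.

Let $\nu$ maximize $\|\nu\|_1$ over the nonempty polytope

$$\{\nu:\ 0\le\nu\le\mu^k,\ J(x^*)^T\nu=0\},$$

and put $I:=\operatorname{supp}(\mu^k-\nu)$. This set is positively independent. Otherwise, adding to $\nu$ a small positive multiple of a vector $w$ as above would contradict maximality.

Let $y:=x^k+\sigma_kd_I$. For $i\in I$, convexity and (4) give

$$c_i(y)\ge c_i(x^k)+\sigma_k\nabla c_i(x^k)^Td_I\ge0.$$

The convex function $\nu^Tc$ has zero value and zero gradient at $x^*$, so it is nonnegative everywhere. Consequently,

$$(\mu^k)^Tc(y)=\nu^Tc(y)+(\mu^k-\nu)^Tc(y)\ge0 .$$

With $v^k:=J(x^k)^T\mu^k$, Taylor's formula now yields

$$0\le(\mu^k)^Tc(x^k)+D\sigma_k\|v^k\|+L(D\sigma_k)^{1+\alpha}\|\mu^k\|_1 .$$

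For feasible $z$, convexity gives $0\ge(\mu^k)^Tc(z)\ge(\mu^k)^Tc(x^k)+(v^k)^T(z-x^k)$. Combining the two inequalities,

$$(v^k)^T(z-x^k)\le D\sigma_k\|v^k\|+LD^{1+\alpha}\sigma_k^{1+\alpha}\|\mu^k\|_1 .$$

By (2), $v^k\to-\nabla f(x^*)$. This proves (7) with $C=LD^{1+\alpha}$.

Under DCAKKT($s$) with $s\ge1/(1+\alpha)$, the right-hand side of (7) is zero. If $f$ is convex, $x^*$ is then a global minimizer. The converse was noted in Section 2. □

**Remark 4.1.** The sequences covered by the theorem need not be SAGP sequences. Take $f=0$ with the constraints $x\le0$ and $-x\le0$, and let $x^k=\epsilon_k$ and $\mu_1^k=\mu_2^k=\epsilon_k^{-3/2}$. This is a DCAKKT($1/2$) sequence, although $\mu_2^kc_2(x^k)\to-\infty$.

**Example 4.1** (the exponent $1/(1+\alpha)$ is sharp). Let $N(x):=(|x_1|^a+|x_2|^a)^{1/a}$. Let $H:\mathbb R\to\mathbb R$ be a convex nondecreasing $C^\infty$ function that is constant on $(-\infty,1/4]$ and satisfies $H(t)=t$ for $t\ge1/2$. For $\delta>0$, minimize $\delta x_2$ subject to $c(x)\le0$, where

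$$c_1=H(N(x))-x_2,\qquad c_2=-x_1,\qquad c_3=1-x_2,\qquad c_4=x_2-2 .$$

These functions are convex on $\mathbb R^2$ and have locally $\alpha$-Hölder gradients. For $x_2>1/2$ we have $c_1=N-x_2\ge0$, with equality exactly when $x_1=0$. So the feasible set is $\{0\}\times[1,2]$, and the only solution is $(0,1)$. For $x_1>0$ and $x_2>1/2$,

$$\partial_1c_1=\Big(\frac{x_1}{N}\Big)^{\alpha},\qquad-\partial_2c_1=1-\Big(\frac{x_2}{N}\Big)^{\alpha}\sim\frac\alpha a\Big(\frac{x_1}{x_2}\Big)^{a}\quad\text{as }\frac{x_1}{x_2}\downarrow0.\tag{8}$$

For $t\downarrow0$, take $x=(t,2)$, $\epsilon=t$ and

$$\mu_1=-\delta/\partial_2c_1(x),\qquad\mu_2=\mu_1\partial_1c_1(x),\qquad\mu_3=\mu_4=0.$$

Then $\nabla_x\mathcal L=0$ and (3) holds. By (8), $\epsilon^{1+\alpha}\|\mu\|_1$ is bounded. Thus the nonoptimal point $(0,2)$ satisfies DCAKKT($s$) for every $s<1/(1+\alpha)$.

# 5 Relating the scale to the smoothed $\ell_1$ penalty method

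Fix a continuous nondecreasing function $\theta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,-1]$ and tends to $1$ at $+\infty$. Let $\Theta(t):=\int_{-1}^t\theta$. The choice $\theta(t)=\min\{1,(t+1)_+/2\}$ gives the one-sided Huber function of [14].

---

**The smoothed penalty method (SPM)**

**Step 0** Fix positive sequences $\rho_k\to\infty$, $\sigma_k\to0$ and $\eta_k\to0$. Set $k\leftarrow1$.

**Step 1** Compute $x^k$ with $\|\nabla P_k(x^k)\|\le\eta_k$, where

$$P_k(x):=f(x)+\rho_k\sigma_k\sum_{i=1}^p\Theta\big(c_i(x)/\sigma_k\big).$$

**Step 2** Increase $k$ by one and return to Step 1.

---

A *run* is a sequence generated by SPM for some choice of $\{\eta_k\}$. By Ekeland's principle, Step 1 can be carried out whenever $P_k$ is bounded below. Define

$$\mu_i^k:=\rho_k\,\theta\big(c_i(x^k)/\sigma_k\big).$$

Then $\nabla P_k(x^k)=\nabla_x\mathcal L(x^k,\mu^k)$, condition (4) holds, and $\|\mu^k\|_1\le p\rho_k$.

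**Theorem 5.1.** *Fix $\alpha$, $\theta$ and the sequences $\{\rho_k\}$ and $\{\sigma_k\}$.*

*(a) All limit points of all runs are global minimizers, for every feasible convex problem with locally $\alpha$-Hölder constraint gradients, if and only if $\rho_k\sigma_k^{1+\alpha}\to0$.*

*(b) All feasible limit points of all runs satisfy SAGP, for every problem (1), if and only if $\rho_k\sigma_k\to0$.*

*(c) All feasible limit points of all runs satisfy SAKKT, for every problem with locally $\alpha$-Hölder constraint gradients, if and only if $\rho_k^{1+1/\alpha}\sigma_k\to0$. The same equivalence holds with "satisfy SAKKT" replaced by "are KKT points whenever they are quasinormal".*

*Proof. Sufficiency.* In (a), take a subsequence along which $x^k\to x^*$ and $\mu^k/\rho_k\to w\ge0$. Then $J(x^*)^Tw=0$. Moreover, $w_i=1$ if $c_i(x^*)>0$, and $w_i=0$ if $c_i(x^*)<0$. For a feasible $z$, convexity gives

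$$0\ge w^Tc(z)\ge w^Tc(x^*)=\|c(x^*)_+\|_1 .$$

So $x^*$ is feasible, and (7) shows that it is optimal. Part (b) follows from $\mu_i^kc_i(x^k)\ge-\rho_k\sigma_k$, and part (c) follows from Theorem 3.1.

*Necessity.* In each part, suppose that the relevant product is at least $\beta>0$ for all $k$ in an infinite set $\mathcal K$.

(a) Take Example 4.1 with $0<\delta<\beta\theta(0)\alpha/a$. Since $\Theta(t)\ge\theta(0)t_+$ for all $t$, and $\Theta(t)\le1$ for $t\le0$,

$$P_k(x)\ge\delta x_2+\theta(0)\rho_k\|c(x)_+\|_1,\qquad P_k(0,1)\le\delta+4\rho_k\sigma_k .$$

The convex function $\|c(\cdot)_+\|_1$ has a nonempty compact zero set, so it grows at least linearly at infinity. Dividing the two inequalities by $\rho_k$, we see that $P_k$ has a global minimizer $x^k$ for all large $k$, and that these minimizers are bounded. They form a run with a limit point along $\mathcal K$.

Suppose that this limit point is the solution $(0,1)$, and pass to the corresponding subsequence. For large $k$ we have $c_1(x^k)\ge0$, so $\theta(0)\rho_k\le\mu_1^k\le\rho_k$. Also $\mu_4^k=0$. The equation $\partial_1P_k(x^k)=0$ gives

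$$\theta(-x_1^k/\sigma_k)=\frac{\mu_1^k}{\rho_k}\,\partial_1c_1(x^k)\to0.$$

Hence $\liminf_k x_1^k/\sigma_k\ge1$. The equation $\partial_2P_k(x^k)=0$ and (8) then give

$$\delta=\mu_3^k-\mu_1^k\,\partial_2c_1(x^k)\ge(1-o(1))\,\theta(0)\frac\alpha a\,\rho_k\sigma_k^{a}.$$

This contradicts the choice of $\delta$. So the limit point is not a solution.

(b) Put $\delta:=\beta\theta(0)/4$, and consider the following variant of [15, Example 4.1]:

$$\min\ \tfrac\delta2(x_2-2)^2\quad\text{s.t.}\quad x_1x_2\le0,\quad-x_1\le0.\tag{9}$$

For $u\in[0,1/2]$, the function $z\mapsto z\theta(uz)$ increases strictly on $[0,1]$, from $0$ to $\theta(u)\ge\theta(-u)$. So the equation $z\theta(uz)=\theta(-u)$ has a unique solution $z(u)$ there. It depends continuously on $u$ and lies in $[\theta(-1/2),1]$. At the point $(\sigma_ku,z(u))$,

$$\partial_1P_k=0,\qquad\partial_2P_k=\delta\big(z(u)-2\big)+\rho_k\sigma_k\,u\,\theta\big(uz(u)\big).$$

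For $k\in\mathcal K$, the last expression is negative at $u=0$ and positive at $u=1/2$. Thus $P_k$ has a stationary point of this form. Since $P_k\ge0$, these points can be completed to a run. That run has a feasible limit point $(0,z^*)$ with $0<z^*\le1$.

Now take any $x^k\to(0,z^*)$ and $\mu^k\ge0$ satisfying (2). Then $\mu_1^kx_1^k\to\delta(2-z^*)$ and $\mu_1^kx_2^k-\mu_2^k\to0$. Therefore

$$\mu_2^kc_2(x^k)=-\mu_2^kx_1^k\to-\delta z^*(2-z^*)<0,$$

and SAGP fails at $(0,z^*)$.

(c) Take the constraints of Example 3.1 and $f=\frac\delta2(x_1+1)^2$, with $0<2\delta<\theta(-1/2)\beta^{\alpha/a}$. For $t\ge0$,

$$\partial_2P_k(t,0)=0,\qquad\partial_1P_k(t,0)=\delta(1+t)-2\rho_k\,\theta\Big(-\frac{t^a}{a\sigma_k}\Big)t^\alpha .$$

The last expression is positive at $t=0$. At $t=(\sigma_k/2)^{1/a}$, for large $k\in\mathcal K$, it is at most

$$2\delta-\theta(-1/2)\rho_k\sigma_k^{\alpha/a}\le2\delta-\theta(-1/2)\beta^{\alpha/a}<0.$$

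So the functions $P_k$ have stationary points that converge to the origin along $\mathcal K$. Since $P_k\ge0$, these can be completed to a run. The origin is quasinormal and is not a KKT point. By Theorem 3.1, it does not satisfy SAKKT. □

**Remark 5.1.** Take $\rho_k\sigma_k=1$ in the construction for (9). The stationary points satisfy $c_1(x^k)\ge0$ and $0\le x_1^k\le\sigma_k/2$, so (3) holds with $\epsilon_k=\sigma_k$. Hence $(0,z^*)$ satisfies DCAKKT($s$) for every $s<1$, but not SAGP. Together with [15, Theorem 4.1], which states that DCAKKT(1) implies SAGP, this proves the middle row of the table in Section 1.

**Remark 5.2.** The softplus penalty [12] has the multipliers $\mu_i^k=\rho_k/(1+e^{-c_i(x^k)/\sigma_k})$, which never vanish. Those with $c_i(x^k)<-2\sigma_k\log\rho_k$ are at most $1/\rho_k$, so they can be set to zero without affecting (2). The sufficiency parts of Theorem 5.1 therefore hold for this penalty with $\sigma_k\log\rho_k$ in place of $\sigma_k$.

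# 6 Final remarks

For constraints with locally Lipschitz gradients, the scale DCAKKT($s$) has sharp thresholds at $s=1/2$, $s=1$ and $s=2$. For SPM with $\sigma_k=\rho_k^{-\gamma}$, convex problems are guaranteed to have only optimal limit points exactly when $\gamma>1/2$. Feasible limit points are guaranteed to satisfy SAGP exactly when $\gamma>1$, and SAKKT exactly when $\gamma>2$.

The necessity statements are worst-case results for parameters fixed in advance. They do not exclude better behavior on particular problems or under adaptive rules. Theorems 3.1 and 4.1 use only the complementarity tolerance and the size of the multipliers, so they apply to any method that produces AKKT sequences.
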